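# A Marchenko–Pastur Law for Kalman Filtering with Fixed Random Sensors from Concentrated Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of a Kalman filter whose sensors are drawn at random once and then kept. The plant is any linear time-invariant system with positive definite process noise. The sensors are drawn independently from a mixture of classes, each satisfying a Hanson–Wright type inequality; Gaussian, random-sign and log-concave classes qualify. We show that the sensors act like their average array with a *colored* noise that solves an explicit fixed-point equation. With high probability, this equation gives any prescribed weighted mean-square error up to factors $1+O(\epsilon)$ in the error and in the number of sensors. It also gives two-sided semi-definite bounds. The results hold at any finite horizon, and in steady state under a checkable condition on the horizon. For fixed accuracy, confidence and ensemble constants, the number of sensors need only be polylogarithmic in the state dimension, the horizon and the predicted error. Earlier concentration bounds for this problem need more sensors than the rank of the average information matrix.

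**Keywords:** Sensor selection, Kalman filtering, Random matrix theory, Deterministic equivalents

## I. Introduction

Models of the atmosphere, of power grids and of traffic usually have far more states than sensors. A Kalman filter makes up the difference by combining measurements over time. Choosing the sensors optimally is intractable, so it is natural to draw them at random. The designer then needs to know: *What error will a given number of random sensors produce, particularly when they are too few to determine the state at a single instant?* This paper answers the question for time-invariant plants and sensor ensembles whose quadratic forms concentrate.

### A. Literature Review

Selecting fixed sensors for the steady-state filter is NP-hard [2], even to approximate within a constant factor [3]. Calle and Bopardikar [1] proposed independent sampling and bounded the resulting covariance in the semi-definite sense; see [4], [5] for refinements. The argument of [1] compares the information matrix of the sample with its mean. It therefore needs more sensors than the rank of that mean, which is typically the state dimension. The same paper approximates the expected covariance by the solution $L$ of the averaged Riccati equation. Section IV shows that $L$ can be wrong by an unbounded factor when sensors are scarce.

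Filters whose measurement matrix is redrawn at every step are studied in [6] and, with Stieltjes transforms, in [7]. There the current sensors are independent of the current covariance. Fixed sensors do not have this property.

Static estimation is described by the Marchenko–Pastur equation [8], by effective interference [9], and by deterministic equivalents [10]. Operator-valued free probability extends these to block matrices [11], [12]. Our equation is of that type, and for a fixed horizon and proportionally growing dimensions it is what that theory predicts. Cheng and Montanari [13] proved dimension-free equivalents for ridge regression by a martingale that inserts one sample at a time. We borrow that idea.

The obstacle in filtering is that one sensor makes an update whose rank equals the horizon. The horizon must exceed the memory of the filter, so it can be far larger than the number of sensors. For general block matrices of this size, the concentration needed by the martingale is false (Section IV).

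### B. Contributions

There are three contributions. First, we prove that time invariance restores this concentration. The posterior covariance of the whole output history of a fresh sensor concentrates in operator norm, with losses that are only polylogarithmic in the horizon and the conditioning (Lemma 2).

Second, under Assumptions 1 and 2 and the sample-size condition (5), we obtain matching upper and lower bounds on weighted errors, at finite horizon and in steady state (Theorems 1 and 2). The plant need not be stable. The prediction depends on each sensor class only through its probability and its second moment.

Third, under the same conditions we give a semi-definite upper bound that is nearly the best possible for each individual plant. The slack is a factor $1\pm\epsilon$ in the number of sensors and a logarithm divided by $\epsilon$ in the covariance (Corollary 1).

### C. Outline of the paper

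Section II states the model and the problems. Section III gives the fixed-point equation and the guarantees. Section IV treats examples analytically, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\overline\lambda$ for the largest eigenvalue. For a random scalar or matrix, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line.

A matrix $S$ on $\mathbb R^m\otimes\mathbb R^T$ has $m\times m$ blocks $S_{st}$, where $0\le s,t<T$. For $N\in\mathbb R^{m\times m}$, let $S[N]$ be the $T\times T$ matrix with entries $\operatorname{tr}(N^\top S_{st})$. Thus
$$S[zy^\top]=(z\otimes I)^\top S(y\otimes I).$$

Let $U$ be the shift $(h_0,\dots,h_{T-1})\mapsto(0,h_0,\dots,h_{T-2})$. A matrix $S\succeq0$ is *shift-monotone* if
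$$(I\otimes U)^\top S(I\otimes U)\preceq S.$$
For a $T\times T$ matrix this means $U^\top SU\preceq S$.

### B. Sampling Scheme

A sensor with output vector $c$ and noise variance $\sigma^2$ is represented by $z=c/\sigma$, and $Z=zz^\top$. There are $r$ sensor classes and a sampling distribution $p$ on them, with smallest entry $p_{\min}>0$. A sensor of class $a$ has the form
$$z=F_a\xi,\qquad \mathbb E[\xi\xi^\top]=I,\qquad Y_a:=F_aF_a^\top .$$
The dimension and law of $\xi$ may depend on $a$, and $\xi$ need not be centered. Hence $\mathbb E[Z]=\sum_ap_aY_a$. The selection $\mathcal S$ consists of $n_s$ independent draws $z_1,\dots,z_{n_s}$ from this mixture.

**Assumption 1.** There is $\kappa\ge1$ such that, in each class,
$$\|\xi^\top M\xi-\operatorname{tr}M\|_q\le\kappa q^2\|M\|_F$$
for all real matrices $M$ and all $q\ge2$.

Independent centered sub-Gaussian coordinates satisfy this by the Hanson–Wright inequality [14]. So does a vector $\xi$ with Poincaré constant $C_P$, with $\kappa\le C(1+C_P)$. To see this, apply the inequality $\|f-\mathbb Ef\|_q\le Cq\sqrt{C_P}\,\|\nabla f\|_q$ of [15] to the quadratic form and then to the length of its gradient.

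Consequently, $\kappa\le C$ for Gaussian sensors of any mean and covariance, and for the uniform $[0,1]$ entries simulated in [1]. Every log-concave class has $\kappa\le C\ln(2m)$ by [16].

The scheme covers sampling without replacement from a pool of independently generated candidates. Probabilities then refer to both the pool and the draw.

### C. Model

The state $x_t\in\mathbb R^m$ and the measurements obey
$$x_{t+1}=Ax_t+w_t,\qquad y_{j,t}=z_j^\top x_t+\nu_{j,t}.$$

**Assumption 2.** The noises $w_t\sim\mathcal N(0,Q)$ and $\nu_{j,t}\sim\mathcal N(0,1)$ are mutually independent and independent of $\mathcal S$, and $Q\succ0$.

### D. Sensor Selection for Kalman Filtering

Put $Y_{\mathcal S}=\sum_jz_jz_j^\top$. Starting from $P_{\mathcal S,0}=0$, the filtered covariance satisfies
$$P_{\mathcal S,t}^{-1}=(AP_{\mathcal S,t-1}A^\top+Q)^{-1}+Y_{\mathcal S}.\tag{1}$$
This sequence is nondecreasing. It is bounded exactly when $(A,Y_{\mathcal S}^{1/2})$ is detectable, and its limit is then the steady-state covariance $P_{\mathcal S}$.

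Fix a horizon $T$. Let $K\succ0$ be the covariance of $(x_T,x_{T-1},\dots,x_1)$ when $x_0=0$, so that block $s$ refers to $x_{T-s}$. Gaussian conditioning gives
$$P_{\mathcal S,T}=(\Sigma_{\mathcal S})_{00},\qquad \Sigma_{\mathcal S}=(K^{-1}+Y_{\mathcal S}\otimes I)^{-1}.\tag{2}$$

### E. Problem Statement

**Problem 1.** Given $W\succeq0$, determine the typical value of $\operatorname{tr}(WP_{\mathcal S})$ without requiring $n_s\ge m$.

**Problem 2.** Determine which deterministic matrices bound $P_{\mathcal S}$ from above with high probability.

## III. Main Results

We first define the deterministic equivalent. We then compare it with the random filter at a finite horizon and pass to the steady state.

### A. The Deterministic Equivalent

For real $n>0$, consider the following equations in positive definite $T\times T$ matrices $R_1,\dots,R_r$:
$$\Sigma=\Big(K^{-1}+n\sum_ap_aY_a\otimes R_a^{-1}\Big)^{-1},\qquad R_a=I+\Sigma[Y_a].\tag{3}$$
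Define $\widetilde P_T(n)=\Sigma_{00}$ and $\gamma(n)=\max_a\overline\lambda(R_a)$.

The first equation describes the average sensor array, where class $a$ has noise with temporal covariance $R_a$. The second says that this noise is the true measurement noise plus the smoothing error seen through a typical sensor of that class.

**Lemma 1 (Fixed Point).** Under Assumption 2:

1. Equations (3) have a unique solution. It is the limit of the nondecreasing iteration started at $R_a=I$. The matrices $\Sigma$ and $R_a$ are nonincreasing in $n$.
2. Each $R_a$ is shift-monotone, and $I\preceq R_a\preceq T\big(1+\operatorname{tr}(Y_a\widetilde P_T(n))\big)I$.
3. If $0<\epsilon\gamma(n)<1$, then $\widetilde P_T((1-\epsilon)n)\preceq\widetilde P_T(n)/(1-\epsilon\gamma(n))$.

**Remark 1.** The starting point $R_a=I$ gives recursion (1) with $Y_{\mathcal S}$ replaced by $n\mathbb E[Z]$. The approximation $L$ of [1] is therefore the steady-state version of the first iterate.

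### B. Finite-Horizon Guarantees

Posterior covariances of a time-invariant model are shift-monotone. The next lemma turns this property into concentration.

**Lemma 2 (Concentration of Shift-Monotone Forms).** Let $S$ on $\mathbb R^m\otimes\mathbb R^T$ and $R_1,R_2$ on $\mathbb R^T$ be shift-monotone, with $I\preceq R_j\preceq\gamma I$. Let $F_1,F_2$ be matrices such that
$$(F_j\otimes I)^\top S(F_j\otimes I)\preceq\alpha\, I\otimes R_j,\qquad S[F_jF_j^\top]\preceq\beta R_j .$$
Let $q\ge2+\ln(T\gamma)$, and let $N$ be a random matrix with $\|\operatorname{tr}(N^\top M)\|_q\le\sigma\|M\|_F$ for all real $M$. Then
$$\big\|R_1^{-1/2}S[F_1NF_2^\top]R_2^{-1/2}\big\|_q\le Cq^8\sigma\sqrt{\alpha\beta}.$$

For $\epsilon,\delta\in(0,1/2]$, put
$$P^\pm=\widetilde P_T((1\pm\epsilon)n_s),\qquad \ell=\ln\frac{mTn_s\big(2+\operatorname{tr}(\mathbb E[Z]P^-)\big)}{\delta\,p_{\min}}.\tag{4}$$

**Theorem 1 (Marchenko–Pastur Law).** There is an absolute constant $c$ with the following property. Suppose that Assumptions 1 and 2 hold and
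$$n_s\ge\Big(\frac{\kappa\ell}{\epsilon\,p_{\min}}\Big)^{c}.\tag{5}$$
For each fixed $W\succeq0$, the following hold together with probability at least $1-\delta$.

(a) The weighted error satisfies
$$(1-\epsilon)\operatorname{tr}(WP^+)\le\operatorname{tr}(WP_{\mathcal S,T})\le(1+\epsilon)\operatorname{tr}(WP^-).$$

(b) The weighted covariance satisfies
$$\begin{aligned}
W^{1/2}P_{\mathcal S,T}W^{1/2}&\succeq W^{1/2}P^+W^{1/2}-n_s^{-1/4}\operatorname{tr}(WP^+)I,\\
W^{1/2}P_{\mathcal S,T}W^{1/2}&\preceq(1+\epsilon)W^{1/2}P^-W^{1/2}+n_s^{-1/4}\operatorname{tr}(WP^-)I.
\end{aligned}$$

(c) The covariance satisfies $P_{\mathcal S,T}\preceq(512\,\ell/\epsilon)\,P^-$.

**Remark 2.** If $\epsilon\gamma(n_s)\le1/2$, Lemma 1 allows both $P^\pm$ to be replaced by $\widetilde P_T(n_s)$, at a relative cost $O(\epsilon\gamma(n_s))$. The shifts in $n_s$ let the theorem also cover plants whose error drops abruptly at some number of sensors.

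### C. Steady-State Guarantees

**Theorem 2 (Steady-State Law).** In the setting of Theorem 1, suppose also that
$$T\ge1+\Lambda\ln(2\Lambda/\epsilon),\qquad \Lambda:=1+2\operatorname{tr}(Q^{-1}AP^-A^\top).\tag{6}$$
With probability at least $1-2\delta$, the pair $(A,Y_{\mathcal S}^{1/2})$ is detectable, and (a)–(c) hold for $P_{\mathcal S}$ with each upper bound multiplied by $1+\epsilon$.

Condition (6) is checked from the solution of (3). If $\Lambda\le\Lambda_*$ for all horizons, it holds with $T=O(\Lambda_*\ln(2\Lambda_*/\epsilon))$, and only $\ln\Lambda_*$ enters (5). Detectability is a conclusion here, whereas it is a hypothesis in [1].

**Corollary 1 (Near-Optimal Semi-Definite Bound).** Under the hypotheses of Theorem 2,
$$\mathbb P\big[P_{\mathcal S}\preceq(768\,\ell/\epsilon)P^-\big]\ge1-2\delta.$$
Conversely, every deterministic $P_U$ with $\mathbb P[P_{\mathcal S}\preceq P_U]>2\delta$ satisfies $P_U\succeq(1-\epsilon)P^+$.

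**Remark 3.** The results have three limitations.

- The exponent $c$ from the proof is large, so (5) describes scaling and is not a practical numerical prescription.
- An arbitrary finite pool fits the model with one class per candidate, but then $1/p_{\min}$ is at least the size of the pool. The theorems are informative when there are few classes, each of which may contain many sensors.
- Part (b) with $W=I$ bounds $\overline\lambda(P_{\mathcal S})$ to first order when $\operatorname{tr}P^\pm/\overline\lambda(P^\pm)\ll n_s^{1/4}$. Otherwise this metric is determined only up to the slack in Corollary 1.

## IV. Examples

In the first three examples there is one class, with second moment $Y$ and $\kappa\le C$.

*Slow plants with few sensors.* Let $Q=Y=I$ and $\|A\|\le1-m^{-k}$ for a fixed $k$. Then $\widetilde P_T\preceq K_{00}\preceq m^kI$, so a horizon polynomial in $m$ satisfies (6). For fixed $\epsilon$ and $\delta$, Theorem 2 applies as soon as $n_s$ exceeds a power of $\ln m$.

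The averaged Riccati equation gives $\operatorname{tr}L\le m/n_s$. However, $P_{\mathcal S}\succeq(I+Y_{\mathcal S})^{-1}$ gives $\operatorname{tr}P_{\mathcal S}\ge m-n_s$. Thus $L$ underestimates the error by a factor of at least $n_s/2$ whenever $n_s\le m/2$.

*Unstable plants in the proportional regime.* Let $Y\succ0$, $n>m$, and let $A$ be arbitrary. The iteration of Lemma 1 stays below $R=\frac n{n-m}I$. Hence
$$\gamma(n)\le\frac n{n-m},\qquad\widetilde P_T(n)\preceq\frac{Y^{-1}}{n-m}.$$
Let $m\to\infty$ with $n_s/m$ tending to a finite limit above one, and suppose that $\operatorname{tr}(Q^{-1}AY^{-1}A^\top)$ grows at most polynomially. Take $\epsilon=\delta=1/\ln m$ and a sufficiently large polynomial horizon. Theorem 2 and Remark 2 give
$$\frac{\operatorname{tr}(WP_{\mathcal S})}{\operatorname{tr}(W\widetilde P_T(n_s))}\to1$$
in probability, for every deterministic sequence of nonzero $W\succeq0$.

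*A memoryless plant.* For $A=0$ and $Q=Y=I$, we have $\widetilde P_T(n)=sI$ with $s^{-1}=1+n/(1+ms)$. This is the classical Marchenko–Pastur equation. If $n_s=m-1$, then $\overline\lambda(P_{\mathcal S})=1$, while $\overline\lambda(P^-)\to\epsilon$ as $m\to\infty$. So the factor $1/\epsilon$ in (c) is necessary.

*The role of time invariance.* Let $T=m$ and let $S$ be the projection onto symmetric tensors. Then $\|S\|=1$ and $S[I]=\frac{m+1}2I$. For every sign vector $\xi$,
$$S[\xi\xi^\top-I]=\tfrac12(\xi\xi^\top-I),$$
which has norm $(m-1)/2$. The bound of Lemma 2 would be $\sqrt m$ times a power of $\ln m$. Shift-monotonicity therefore cannot be dropped from that lemma.

## V. Conclusion

For time-invariant plants and ensembles satisfying Assumption 1, equation (3) determines the weighted errors of a filter with fixed random sensors. For fixed accuracy, confidence and ensemble constants, polylogarithmically many sensors suffice for the prediction to be valid.

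It remains open whether the logarithm in Corollary 1 can be removed and what the best exponent in (5) is. Equation (3) also turns the choice of $p$ into a deterministic optimization problem, whose complexity we have not studied.

## Appendix

We use three standard facts about $d\times d$ random matrices. In the first two, $q\ge2+\ln d$.

**(F1)** A matrix $G$ with centered, jointly Gaussian entries satisfies [17]
$$\|G\|_q^2\le Cq\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}.$$

**(F2)** Martingale differences $D_i$ satisfy
$$\Big\|\sum_iD_i\Big\|_q^2\le Cq\sum_i\|D_i\|_q^2.$$
This follows from the Schatten-norm inequality of [18], because $d^{1/q}\le e$.

**(F3)** Independent copies $H_1,\dots,H_k$ of $H\succeq0$ satisfy
$$\mathbb P\Big[\overline\lambda\Big(\sum_j(\mathbb EH-H_j)\Big)\ge u\Big]\le d\exp\Big(-\frac{u^2}{2k\|\mathbb EH^2\|}\Big).$$
This is the matrix Laplace bound of [17] with $\log\mathbb Ee^{-tH}\preceq-t\,\mathbb EH+t^2\,\mathbb EH^2/2$.

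### A. Proof of Lemma 1

Write $\Sigma(R)$ for the first expression in (3), and let $\Phi(R)_a=I+\Sigma(R)[Y_a]$. The map $\Phi$ preserves order, and $I\preceq\Phi(R)_a\preceq I+K[Y_a]$. Its iterates from $I$ therefore increase to a fixed point. This fixed point lies below every $R$ with $\Phi(R)\preceq R$. Since $\Phi$ is nonincreasing in $n$, so are the fixed point and $\Sigma$.

For $t\ge1$ we have $\Sigma(tR)\preceq t\Sigma(R)$. Let $R,R'$ be fixed points, and let $t$ be minimal with $R'_a\preceq tR_a$ for all $a$. If $t>1$, then $R'_a\preceq tR_a-(t-1)I$, contradicting minimality. So $R'\preceq R$, and symmetry gives uniqueness.

For part 2, expand the states in the process noises:
$$f^\top Kf=\sum_{j=0}^{T-1}\Big\|Q^{1/2}\sum_{s\le j}(A^\top)^{j-s}f_s\Big\|^2 .$$
Shifting $f$ delays these terms by one and deletes the last. Hence $K$ is shift-monotone.

A matrix $S\succ0$ is shift-monotone exactly when
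$$(I\otimes U)S^{-1}(I\otimes U)^\top\preceq S^{-1},$$
since both conditions say that $S^{1/2}(I\otimes U)S^{-1/2}$ is a contraction. The displayed condition is preserved when inverses are added. Consequently,
$$\Big(K^{-1}+\sum_jN_j\otimes R_j^{-1}\Big)^{-1}\ \text{is shift-monotone}\tag{7}$$
whenever $N_j\succeq0$ and the $R_j\succ0$ are shift-monotone.

Also, $I$ is shift-monotone, and $S\mapsto S[Y_a]$ preserves the property. Thus all iterates and their limit are shift-monotone. The diagonal of $R_a$ is then nonincreasing, so $\overline\lambda(R_a)\le\operatorname{tr}R_a\le T(R_a)_{00}$.

For part 3, let $t=1/(1-\epsilon\gamma(n))$ and $u=(1-\epsilon)t$. At parameter $(1-\epsilon)n$, the noise $uR$ gives a covariance at most $t\Sigma$. Moreover,
$$I+t(R_a-I)\preceq uR_a,$$
because $\epsilon tR_a\preceq(t-1)I$. The new fixed point is therefore at most $uR$, and its covariance is at most $t\Sigma$. ∎

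### B. Proof of Lemma 2

For $w\in\mathbb C$, let $v_w=(1,w,\dots,w^{T-1})^\top$. Step 1 adapts the classical Bloch estimate for Hankel symbols [19]. Step 2 uses displacement structure [20], and Step 3 uses the Möbius identity for contractions [21].

**Step 1: A bound on the unit circle.** Let $H$ be a Hermitian shift-monotone $T\times T$ matrix, and put $\Delta=H-U^\top HU\succeq0$. Suppose that $v_w^*Hv_w\le a/(1-|w|^2)$ for $|w|<1$. This holds in particular if $\|H\|\le a$. We claim that
$$v_\omega^*\Delta v_\omega\le4a(1+\ln2T)^2\qquad(|\omega|=1).\tag{8}$$

Let $f(w)=\Delta^{1/2}v_w$. We have
$$H=\sum_{k\ge0}(U^k)^\top\Delta U^k,\qquad \frac{d}{dw}v_w=\sum_{k\ge1}w^{k-1}U^kv_w.$$
The Cauchy–Schwarz inequality gives $\|f'(w)\|\le\sqrt a/(1-|w|^2)$. Also $\|f(0)\|\le\sqrt a$. Integrating along radii gives $\|f\|\le\sqrt a(1+\ln2T)$ on the circle of radius $1-1/(2T)$.

Since $f$ is a polynomial of degree less than $T$, its maximum on the unit circle is at most $(1-1/(2T))^{-T}\le2$ times larger. This proves (8).

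**Step 2: From scalar bounds to an operator bound.** For every $T\times T$ matrix $X$,
$$\Big\|\sum_{k<T}(U^k)^\top XU^k\Big\|\le(2+\ln T)\max_{\omega,\omega'}|v_\omega^*Xv_{\omega'}|,\tag{9}$$
where $\omega,\omega'$ range over the $2T$-th roots of unity.

To see this, pad $X$ with zeros to size $2T$, and let $V$ be the cyclic shift of that size. The matrix on the left is a principal submatrix of $\sum_{k<T}(V^k)^\top XV^k$. In the Fourier basis, the latter has entries
$$\frac{v_\omega^*Xv_{\omega'}}{2T}\sum_{k<T}(\omega/\omega')^k .$$
If $\omega/\omega'=e^{\mathrm i\pi j/T}$ with $|j|\le T$, the geometric sum has modulus at most $T/\max(1,|j|)$. Bounding the absolute row and column sums gives (9).

**Step 3: A random Toeplitz factor of the weight.** Let $R$ be shift-monotone with $I\preceq R\preceq\gamma I$. Then $\widehat U=R^{1/2}UR^{-1/2}$ is a nilpotent contraction. Take $y\sim\mathcal N(0,I-\widehat U\widehat U^\top)$, and let $\widehat G$ have columns $\widehat U^ky$ for $0\le k<T$.

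Telescoping gives $\mathbb E\widehat G\widehat G^\top=I$. The matrix $G=R^{-1/2}\widehat G$ is lower triangular and Toeplitz, so it commutes with $U$. We claim that
$$\|\widehat G\|_q^2\le Cq^5.\tag{10}$$

Let $H=\mathbb E\widehat G^\top\widehat G$. It is shift-monotone because $\widehat GU=\widehat U\widehat G$. For $|w|<1$, put $\widehat U_w=(I-w\widehat U)^{-1}(\widehat U-\bar wI)$. Direct multiplication gives
$$I-\widehat U_w\widehat U_w^*=(1-|w|^2)(I-w\widehat U)^{-1}(I-\widehat U\widehat U^\top)(I-w\widehat U)^{-*}.$$
So the singular values $s_1\ge\dots\ge s_T$ of $\widehat U_w$ are at most one. Since $\widehat Gv_w=(I-w\widehat U)^{-1}y$,
$$(1-|w|^2)\,v_w^*Hv_w=\sum_{j=1}^T(1-s_j^2).$$

Define $U_w$ from $U$ in the same way. As $I-UU^\top$ has rank one, the largest $T-1$ singular values of $U_w$ equal one. The product of the largest $T-1$ singular values of a matrix is the norm of its adjugate. Hence
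$$s_1\cdots s_{T-1}=\|R^{1/2}\operatorname{adj}(U_w)R^{-1/2}\|\ge\gamma^{-1/2}.$$
Using $1-s^2\le-\ln s^2$, we obtain $\sum_j(1-s_j^2)\le1+\ln\gamma$.

Thus (8) applies to $H$ with $a=1+\ln\gamma$. Since $\Delta\succeq0$, the same bound holds for $|v_\omega^*\Delta v_{\omega'}|$. Now (9) gives $\|H\|\le Cq^4$, and (F1) gives (10).

**Step 4: Conclusion.** Construct $G_1,G_2$ for $R_1,R_2$, independently of each other and of $N$. Put
$$E=S[F_1NF_2^\top],\qquad\widehat E=R_1^{-1/2}ER_2^{-1/2}.$$
For unit vectors $u,u'$,
$$u^\top\widehat Eu'=\mathbb E_G\big[(\widehat G_1^\top u)^\top(G_1^\top EG_2)(\widehat G_2^\top u')\big]\le\big(\mathbb E_G\|G_1^\top EG_2\|^2\big)^{1/2}.$$
It therefore suffices to bound $\|G_1^\top EG_2\|_q$.

Condition on $G_1,G_2$, and write $g_j=\|\widehat G_j\|$. Let $\Delta=S-(I\otimes U)^\top S(I\otimes U)$. Since $G_j$ commutes with $U$,
$$G_1^\top EG_2=\sum_{k<T}(U^k)^\top XU^k,\qquad X=G_1^\top\Delta[F_1NF_2^\top]G_2 .$$
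With $h_j(\omega)=\Delta^{1/2}(F_j\otimes G_jv_\omega)$, we have
$$v_\omega^*Xv_{\omega'}=\operatorname{tr}\big(N^\top h_1(\omega)^*h_2(\omega')\big).$$

For a complex unit vector $x$, the matrix $(F_jx\otimes G_j)^*S(F_jx\otimes G_j)$ is shift-monotone and has norm at most $\alpha g_j^2$. Likewise, $G_j^\top S[F_jF_j^\top]G_j$ is shift-monotone and has norm at most $\beta g_j^2$. Applying (8) to these two matrices gives
$$\|h_j(\omega)\|^2\le Cq^2\alpha g_j^2,\qquad\|h_j(\omega)\|_F^2\le Cq^2\beta g_j^2 .$$
Hence $\|h_1(\omega)^*h_2(\omega')\|_F\le Cq^2\sqrt{\alpha\beta}\,g_1g_2$.

Apply the hypothesis on $N$ to the real and imaginary parts. The maximum over the $4T^2$ pairs in (9) costs a factor $(4T^2)^{1/q}\le C$. The conditional $q$-norm of $G_1^\top EG_2$ is thus at most $Cq^3\sigma\sqrt{\alpha\beta}\,g_1g_2$. Averaging over $G_1,G_2$ with (10) finishes the proof. ∎

### C. Proof of Theorem 1

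Let $\Theta$ denote quantities of the form $C(\kappa\ell/(\epsilon p_{\min}))^C$, which may change from line to line. Only finitely many occur. By choosing $c$ large in (5), we may assume that each is at most $n_s^{1/8}$ and that $\eta:=n_s^{-1/4}/2\le\epsilon/4$.

Fix $n\in\{(1-\epsilon)n_s,(1+\epsilon)n_s\}$, and let $(\Sigma,R)$ solve (3). Put $q=10\ell$. Lemma 1 gives $\gamma(n)\le e^\ell$, so $q\ge2+\ln(T\gamma(n))$.

For a sensor $z$ of class $a$, define
$$X=z\otimes R_a^{-1/2},\qquad B=\mathbb E[XX^\top]=\sum_ap_aY_a\otimes R_a^{-1}.$$
We may assume $W\ne0$ and, by homogeneity, $\operatorname{tr}(W\Sigma_{00})=1$. Let $\varphi(S)$ be block diagonal with blocks
$$\varphi_a(S)=R_a^{-1/2}S[Y_a]R_a^{-1/2}\ \ (1\le a\le r),\qquad W^{1/2}S_{00}W^{1/2},\qquad\operatorname{tr}(WS_{00}).$$
The linear map $\varphi$ preserves order. By (3),
$$\varphi(\Sigma)\preceq I,\qquad R_a^{-1}+\varphi_a(\Sigma)=I.\tag{11}$$

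We replace copies of $B$ by real sensors one at a time:
$$S_i=\Big(K^{-1}+\sum_{j\le i}z_jz_j^\top\otimes I+(n-i)B\Big)^{-1},\qquad S_0=\Sigma .$$
The exchange ends at a deterministic integer $J\le n_s$ for which the remainder $b=n-J$ satisfies
$$b\ge\frac{\epsilon^3n}{1024\,\ell}.\tag{12}$$

**Step 1: Estimates for one fresh sensor.** Suppose that $S\succ0$ is deterministic and shift-monotone, with $S^{-1}\succeq bB$ and $\varphi(S)\preceq2I$. Conditionally on the class $a$ of the fresh sensor, we claim that
$$\|X^\top SX-\varphi_a(S)\|_q\le\frac\Theta{\sqrt b},\qquad\|\varphi(SXX^\top S)\|_q\le\frac\Theta b.\tag{13}$$

Lemma 2 applies to any two classes with $\alpha=1/(p_{\min}b)$ and $\beta=2$. The first bound is the case $N=\xi\xi^\top-I$.

For the second, let $g$ be an independent standard Gaussian vector. For each class $a'$,
$$\varphi_{a'}(SXX^\top S)=\mathbb E_g[EE^\top],\qquad E=R_{a'}^{-1/2}S[F_{a'}g\xi^\top F_a^\top]R_a^{-1/2}.$$
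Assumption 1, applied to $M^\top M$, gives $\|g^\top M\xi\|_{2q}\le C\kappa q^2\|M\|_F$. Lemma 2 with $N=g\xi^\top$ and exponent $2q$ therefore bounds this block by $\Theta/b$.

The two remaining blocks are bounded in norm by $\operatorname{tr}(W(SXX^\top S)_{00})$. This is a form $\xi^\top M\xi$ with $M\succeq0$. Since $S(Y_a\otimes R_a^{-1})S\preceq S/(p_ab)$, we have $\|M\|_F\le\operatorname{tr}M\le2/(p_ab)$. Assumption 1 bounds its $q$-norm by $\Theta/b$. Summing over the $r+2\le3/p_{\min}$ blocks proves (13).

**Step 2: The exchange nearly preserves $\varphi$.** We show that
$$\mathbb P\big[\|\varphi(S_J-\Sigma)\|\le\eta\big]\ge1-\delta/8.\tag{14}$$

Let $e_i=\|\varphi(S_i-\Sigma)\|$. Let $\tau$ be the first index with $e_i>1/8$, or $J$ if there is none. For $i<\tau$, put
$$S=(S_i^{-1}-B)^{-1},\qquad b_i=n-i-1\ge b.$$
The matrix $S$ depends only on the first $i$ sensors, and it is shift-monotone by (7). From $S^{-1}\succeq b_iB$ we obtain
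$$SBS\preceq S/b_i,\qquad S_i\preceq S\preceq(1+1/b)S_i.$$
Hence $\varphi(S)\preceq2I$ and $\|\varphi(S-S_i)\|\le2/b$. In particular, (13) applies conditionally to sensor $i+1$, whose matrix and class we denote by $X$ and $a$.

The matrix inversion lemma gives
$$S_{i+1}=S-SX\Gamma^{-1}X^\top S,\qquad\Gamma=R_a^{-1}+X^\top SX,$$
and also
$$(1-1/b)SBS\preceq S-S_i\preceq SBS.$$

By (12), (13) and Markov's inequality, there is a deterministic $\theta$ with $2/b\le\theta\le\Theta/\sqrt{n_s}$ such that
$$\|X^\top SX-\varphi_a(S)\|\le\theta\quad\text{for all }i<\tau,$$
except with probability $n_se^{-q}$. On this event, (11) gives $\|\Gamma-I\|\le e_i+2\theta\le1/4$. Therefore
$$\|\Gamma^{-1}-I\|\le c_i:=2(e_i+2\theta).$$
With $D_i=S(B-XX^\top)S$, the preceding displays imply
$$(1+c_i)D_i-2c_iSBS\preceq S_{i+1}-S_i\preceq(1-c_i)D_i+c_iSBS.\tag{15}$$

For $i<\tau$, the coefficient $c_i\le1/2$ depends only on the first $i$ sensors, and $D_i$ has conditional mean zero. Thus both sequences
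$$\sum_{i<\min(j,\tau)}(1\pm c_i)\varphi(D_i)$$
are martingales in $j$. By (13), their increments have $q$-norm at most $\Theta/b$. By (F2) and Markov's inequality, all their values have norm at most $\mu=\Theta/\sqrt{n_s}$, except with probability $2n_se^{-q}$. The total failure probability so far is at most $3n_se^{-q}\le\delta/8$.

Apply $\varphi$ to (15), sum, and use $\varphi(SBS)\preceq(2/b_i)I$. For $j\le\tau$,
$$e_j\le\mu+8\sum_{i<j}\frac{e_i+2\theta}{b_i}.$$
Since $\sum_{i<J}1/b_i\le1+\ln(n/b)$, the discrete Gronwall inequality and (12) give
$$e_j\le(\mu+2\theta)(en/b)^8\le\Theta/\sqrt{n_s}\le\eta .$$
As $\eta\le1/8$, the process does not stop early. This proves (14).

**Step 3: Lower bounds.** Take $n=(1+\epsilon)n_s$ and $J=n_s$, so that (12) holds. By (2), $S_J^{-1}=\Sigma_{\mathcal S}^{-1}+bB$. Hence $\Sigma_{\mathcal S}\succeq S_J$, and (14) gives the lower bounds in (a) and (b).

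**Step 4: Upper bounds.** Take $n=(1-\epsilon)n_s$. For $\zeta\in\{\epsilon/4,1/2\}$, put
$$b_*=\frac{\zeta^2\epsilon n_s}{32\ell},\qquad J=\lceil n-b_*\rceil .$$
Then $b_*/2\le b\le b_*$, so (12) holds. There remain $k=n_s-J\ge\epsilon n_s\ge b$ unused sensors. We use them to replace the remainder $bB$.

Condition on the first $J$ sensors, and suppose that the event in (14) holds. For $j>J$, let $H_j=S_J^{1/2}X_jX_j^\top S_J^{1/2}$. Then $\mathbb EH_j\preceq I/b$. By (13), $\|H_j\|\le2+\chi_j$, where $\chi_j\ge0$ and $\|\chi_j\|_4\le\Theta/\sqrt b$. Splitting according to whether $\chi_j\le1$ gives
$$\mathbb EH_j^2\preceq3\,\mathbb EH_j+9\,\mathbb E[\chi_j^4]\,I\preceq(4/b)I .$$
By (F3),
$$\frac bk\sum_{j>J}(\mathbb EH_j-H_j)\preceq\zeta I,$$
except with probability $mT\exp(-\zeta^2k/(8b))\le mTe^{-4\ell}\le\delta/8$.

Since $R_a\succeq I$ and $b\le k$, we have $z_jz_j^\top\otimes I\succeq(b/k)X_jX_j^\top$. Therefore
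$$\Sigma_{\mathcal S}^{-1}\succeq S_J^{-1}-\frac bk\sum_{j>J}(B-X_jX_j^\top)\succeq(1-\zeta)S_J^{-1}.\tag{16}$$

For $\zeta=\epsilon/4$, (14) and (16) give the upper bounds in (a) and (b), because $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$.

For $\zeta=1/2$, use $S_J^{-1}\succeq K^{-1}+bB\succeq(b/n)\Sigma^{-1}$. Then (16) gives
$$\Sigma_{\mathcal S}\preceq\frac{2n}b\Sigma\preceq\frac{512\,\ell}\epsilon\Sigma,$$
which implies (c). The failure probabilities in Steps 3 and 4 sum to at most $5\delta/8$. ∎

### D. Proof of Theorem 2

Apply Theorem 1 to $W$ and also to $A^\top Q^{-1}A$. With probability at least $1-2\delta$ both conclusions hold, and the second gives
$$AP_{\mathcal S,T}A^\top+Q\preceq\Lambda Q.$$

Let $\Pi_t=AP_{\mathcal S,t-1}A^\top+Q$ and $\mathcal R(\Pi)=A(\Pi^{-1}+Y_{\mathcal S})^{-1}A^\top+Q$. The map $\mathcal R$ preserves order. We have $\Pi_1=Q$ and $\Pi_{t+1}=\mathcal R(\Pi_t)$, and monotonicity gives $\Pi_t\preceq\Lambda Q$ for $t\le T+1$. For $u\ge0$ and $t\le T$,
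$$\mathcal R((1+u)\Pi_t)\preceq\Pi_{t+1}+u(\Pi_{t+1}-Q)\preceq\big(1+u(1-1/\Lambda)\big)\Pi_{t+1}.$$
Start from $2\Pi_T\preceq2\Lambda\Pi_1$ and apply this inequality $T-1$ times. By (6),
$$\mathcal R^{T-1}(2\Pi_T)\preceq\big(1+2\Lambda e^{-(T-1)/\Lambda}\big)\Pi_T\preceq(1+\epsilon)\Pi_T\preceq2\Pi_T.$$

Since $\Pi_1\preceq2\Pi_T$, induction and monotonicity give $\Pi_t\preceq(1+\epsilon)\Pi_T$ for all $t$. The recursion is thus bounded, so the pair is detectable. Passing to the limit in (1) gives
$$P_{\mathcal S,T}\preceq P_{\mathcal S}\preceq(1+\epsilon)P_{\mathcal S,T}.$$
The bounds now follow from Theorem 1. ∎

### E. Proof of Corollary 1

The first claim is part (c) of Theorem 2, since $1+\epsilon\le3/2$.

For the second, fix $x\in\mathbb R^m$ and take $W=xx^\top$. The event of Theorem 2 has probability at least $1-2\delta$, so it intersects the event $P_{\mathcal S}\preceq P_U$. At any point of the intersection,
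$$(1-\epsilon)\,x^\top P^+x\le x^\top P_{\mathcal S}x\le x^\top P_Ux.$$
The outer terms are deterministic and $x$ is arbitrary, so $P_U\succeq(1-\epsilon)P^+$. ∎
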